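\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\hS}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\FDP}{\mathrm{FDP}}

\begin{document}

\title{\bf The Effective Number of Tests for Matrix-Valued Data under Double Dependency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When hypotheses are arranged in a matrix, such as electrodes by time points or variants by traits, a common correction for multiplicity finds an effective number of tests in each direction and multiplies the two. We ask whether this is valid in the matrix normal model of Han, Sarkar and Zhang (2021), with arbitrary row and column correlations. The answer depends on the level at which the two numbers are evaluated. If both are evaluated at the per-test level that is finally used, their product bounds the effective number for the whole matrix from above, in every dimension and with the sharp constant one. More generally, the normalized $\gamma$th moment of the number of false discoveries under the global null is submultiplicative for $0\le\gamma\le1$ and supermultiplicative for $1\le\gamma\le2$. This gives a confidence bound for the false discovery proportion from two one-way calculations. If instead each direction is calibrated to its own family-wise level, the product is a lower bound, to first order on the logarithmic scale, and the family-wise error rate can tend to one. The lower bound comes from a converse to Chevet's inequality with sharp leading constant. The error guarantees remain asymptotically valid with estimated variances and correlations, without any condition on eigenvalues.
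\end{abstract}
\noindent{\bf Keywords:} matrix-valued data, effective number of tests, family-wise error rate, false discovery proportion, Chevet's inequality.

\section{Introduction}

Many large testing problems have two indices. An electroencephalography (EEG) study compares two groups at every electrode and every time point, and a genetic study tests every variant against every trait. Dependence runs in both directions, and the correlation matrix of the test statistics is naturally a Kronecker product (Conneely and Boehnke (2007), Allen and Tibshirani (2012)). Han, Sarkar and Zhang (2021) call this double dependency. Extending Fan and Han (2017), they approximate the false discovery proportion (FDP) through the leading eigenvectors of the two correlation matrices, under eigenvalue gap conditions. They end by suggesting that rows and columns might be examined separately.

We study a quantitative question about such a separation. How much does the multiplicity of one row and of one column tell us about the multiplicity of the whole matrix? Applied work has a ready answer. Each direction is summarized by an effective number of tests (Cheverud (2001), Li and Ji (2005), Dudbridge and Gusnanto (2008)), and the significance level is divided by the product. Asif et al.\ (2021) compare corrections of this kind with permutation thresholds. We know of no theorem that says when the multiplication is valid.

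We give two answers, both for arbitrary correlations. Let $\bG$ be a centered matrix normal array with unit variances. The first answer is that, for every $c>0$,
\begin{equation}\label{intro1}
P\Big(\max_{i,j}|G_{ij}|>c\Big)\le\frac{P(\max_i|G_{i1}|>c)\,P(\max_j|G_{1j}|>c)}{P(|G_{11}|>c)}.
\end{equation}
So effective numbers may be multiplied if both are computed at the final threshold. We prove (\ref{intro1}) as one of a family of moment inequalities, which also bound the FDP. The second answer is
\begin{equation}\label{intro2}
E\max_{i,j}|G_{ij}|\ge\Big\{\big(E\max_i|G_{i1}|\big)^2+\big(E\max_j|G_{1j}|\big)^2\Big\}^{1/2}-\sqrt\pi .
\end{equation}
It implies that effective numbers calibrated separately, each at its own threshold, err in the opposite direction. If both equal $Q$, the effective number for the matrix lies between $Q^{2-o(1)}$ and $Q^{4+o(1)}$, and every exponent between 2 and 4 occurs.

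The closest precedents for (\ref{intro1}) are asymptotic. As $c\to\infty$, the constants in the tail of a locally stationary field factor over its coordinates; see Aldous (1989), Piterbarg (1996) and, for chi-square fields with direct product covariance, Kuriki, Harushima, Fujisawa and Kurata (2014). Inequality (\ref{intro1}) turns this limit into a bound at every threshold, with no stationarity or smoothness. Among non-asymptotic results, the inequality of \v{S}id\'ak (1967) makes no use of the correlations. The spanning tree bound of Hunter (1976) and Worsley (1982) compares each test with a single neighbor, and so does not multiply the gains from the two directions. Ivanchenko and Yamnenko (2026) reduce the exact integral when one factor is compound symmetric. The comparison argument of Chevet (1978) and Gordon (1985) gives an analogue of (\ref{intro1}) for moment generating functions, but Chernoff's method then loses a factor of order $c$, even for a single test.

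The Chevet--Gordon inequality also bounds the left side of (\ref{intro2}) by the sum of the two expected maxima. Its usual converse retains only the larger of the two (Vershynin (2018), Section 8.7), which gives the exponent 1 in place of 2 above. When one correlation matrix has nonnegative entries, bounds like (\ref{intro2}) can be derived from Slepian's inequality or from the noise stability theorem of Neeman (2014). Inequality (\ref{intro2}) allows correlations of both signs, as produced by factor models with centered loadings.

Section 2 states the results. Section 3 evaluates them in two models and discusses their limitations. The proofs are in the Appendix.

\section{Main Results}

We use the following notation.
\begin{itemize}
\item $\phi$ and $\Phi$ are the standard normal density and distribution function. A per-test level $t\in(0,1)$ and its critical value $c>0$ are always linked by $t=2\Phi(-c)$.
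\item $\otimes$ and $\circ$ are the Kronecker and Hadamard products, and $\|\bA\|_{\max}$ is the largest absolute entry of $\bA$. Correlation matrices may be singular.
\item For a count $v\in\{0,1,2,\dots\}$, the power $v^0$ means the indicator of $v\ge1$.
\end{itemize}

\subsection{Basic Setup}

We observe independent $p\times q$ matrices $\mathbf Y_1,\dots,\mathbf Y_n\sim\mathcal{MN}(\boldsymbol\mu_y,\mathbf U,\mathbf V)$ and $\mathbf Z_1,\dots,\mathbf Z_m\sim\mathcal{MN}(\boldsymbol\mu_z,\mathbf U,\mathbf V)$, and test the equality of the two means in each cell. Until Section 2.4 the standard deviations $\sigma_{ij}$ are known, and the statistics are
\[
\widetilde X_{ij}=\sqrt{\frac{nm}{n+m}}\,\frac{\overline Y_{ij}-\overline Z_{ij}}{\sigma_{ij}}.
\]
The noise $G_{ij}=\widetilde X_{ij}-E\widetilde X_{ij}$ is Gaussian with
\begin{equation}\label{cov}
\mathrm{cov}(G_{ij},G_{kl})=\bS_1(i,k)\,\bS_2(j,l),
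\end{equation}
where $\bS_1$ and $\bS_2$ are the correlation matrices of $\mathbf U$ and $\mathbf V$. Write $\bS_\otimes=\bS_2\otimes\bS_1$. We reject when $|\widetilde X_{ij}|>c$. Let $R(t)$ and $V(t)$ count the rejections and the false rejections, and let $\FDP(t)=V(t)/\max\{R(t),1\}$.

For a $d\times d$ correlation matrix $\bS$ and $\bg\sim\mathcal N(0,\bS)$, define
\[
N(\bS,t)=\#\{l:|g_l|>c\},\qquad M_\gamma(\bS,t)=t^{-1}E\,N(\bS,t)^\gamma .
\]
Under the global null the family-wise error rate (FWER) is $tM_0(\bS,t)$. Thus $M_0(\bS,t)$ is the effective number of tests at per-test level $t$: it is the number that makes Bonferroni's formula exact. For $0\le\gamma\le1$ we have $1\le M_0\le M_\gamma\le M_1=d$.

The function $t\mapsto tM_0(\bS,t)$ increases continuously and strictly from 0 to 1. For $\alpha\in(0,1)$, let $t_\alpha(\bS)$ be the level at which it equals $\alpha$. The calibrated effective number is
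\[
Q_\alpha(\bS)=\alpha/t_\alpha(\bS)=M_0(\bS,t_\alpha(\bS)).
\]
This is the single number that a one-way calibration seeks to report.

\subsection{Product Rule}

The matrix has $pq$ cells, while $M_\gamma(\bS_1,t)$ and $M_\gamma(\bS_2,t)$ involve only one column and one row. They are related as follows.

\begin{theorem}\label{thm1}
For all correlation matrices $\bS_1,\bS_2$ and all $t\in(0,1)$,
\begin{align}
M_\gamma(\bS_\otimes,t)&\le M_\gamma(\bS_1,t)\,M_\gamma(\bS_2,t)\qquad\text{if }0\le\gamma\le1,\label{sub}\\
M_\gamma(\bS_\otimes,t)&\ge M_\gamma(\bS_1,t)\,M_\gamma(\bS_2,t)\qquad\text{if }1\le\gamma\le2.\label{super}
\end{align}
Moreover, for $0\le\gamma\le1$ and every $\bS$, the function $M_\gamma(\bS,t)$ is nonincreasing in $t$.
\end{theorem}

The case $\gamma=0$ is (\ref{intro1}), and its proof is easy to describe. If some cell exceeds $c$, take the first row containing an exceedance and the largest cell in that row. This cell is the \emph{first} exceedance in its column and the \emph{largest} in its row. Given its value, its row and its column are independent. A larger value makes it less likely to be first and more likely to be largest, so the two conditional probabilities are negatively correlated. The asymmetry is essential: using the same selection rule in both directions gives a positive correlation.

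By induction, Theorem \ref{thm1} holds for any number of Kronecker factors. It is an equality when $\bS_1$ or $\bS_2$ has rank one. For $\gamma=0$ it is also tight at small levels, uniformly over the correlations.

\begin{proposition}\label{prop1}
For fixed $p$ and $q$,
\[
\lim_{t\to0}\ \sup_{\bS_1,\bS_2}\big|M_0(\bS_\otimes,t)-M_0(\bS_1,t)M_0(\bS_2,t)\big|=0 .
\]
\end{proposition}

The supremum includes correlations that approach one as $t\to0$, for which the one-way numbers can have any limits in $[1,p]$ and $[1,q]$. Hence no smaller continuous function of the two numbers can replace their product.

To convert Theorem \ref{thm1} into error guarantees, define
\begin{equation}\label{K}
K_\alpha(t)=\inf_{0<\gamma\le1}\Big\{\frac t\alpha\,M_\gamma(\bS_1,t)\,M_\gamma(\bS_2,t)\Big\}^{1/\gamma}.
\end{equation}

\begin{proposition}\label{prop2}
For all mean matrices, all $\bS_1,\bS_2$ and all $t,\alpha\in(0,1)$,
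\[
P\{V(t)\ge1\}\le t\,M_0(\bS_1,t)M_0(\bS_2,t),\qquad
P\Big\{\FDP(t)>\frac{K_\alpha(t)}{\max\{R(t),1\}}\Big\}\le\alpha .
\]
\end{proposition}

The choice $\gamma=1$ in (\ref{K}) gives $pqt/\alpha$, the dependence-free bound of Lehmann and Romano (2005), so $K_\alpha(t)$ is never larger. At the other end, $K_\alpha(t)=0$ whenever $tM_0(\bS_1,t)M_0(\bS_2,t)<\alpha$. We call testing at a level $t$ with $tM_0(\bS_1,t)M_0(\bS_2,t)\le\alpha$ the product rule.

\subsection{Separate Calibration}

It is tempting to calibrate each direction once and then test at the level
\[
t^\star=\frac{\alpha}{Q_\alpha(\bS_1)\,Q_\alpha(\bS_2)} .
\]
This evaluates the two effective numbers at levels larger than the one used. To measure the effect, let $w_k(\bS)$ be the expectation of the $k$th largest of $|g_1|,\dots,|g_d|$, and write $w=w_1$.

\begin{theorem}\label{thm2}
For all correlation matrices $\bS_1$ and $\bS_2$, the following hold.
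\begin{itemize}
\item[(i)] $w(\bS_\otimes)\ge\{w(\bS_1)^2+w(\bS_2)^2\}^{1/2}-\sqrt\pi$.
\item[(ii)] For $1\le k_1\le p$, $1\le k_2\le q$ and $k=\lceil k_1k_2/4\rceil$,
\[
w_k(\bS_\otimes)\ge\{w_{k_1}(\bS_1)^2+w_{k_2}(\bS_2)^2\}^{1/2}-17 .
\]
\item[(iii)] With $Q_1=Q_\alpha(\bS_1)$, $Q_2=Q_\alpha(\bS_2)$ and a constant $C_\alpha$ depending only on $\alpha$,
\[
\sqrt{\log(Q_1Q_2)}-C_\alpha\le\sqrt{\log Q_\alpha(\bS_\otimes)}\le\sqrt{\log Q_1}+\sqrt{\log Q_2}+C_\alpha .
\]
\end{itemize}
\end{theorem}

The upper bound in (iii) restates the Chevet--Gordon inequality. Identity matrices show that the leading constant in (i) is sharp. Part (ii) extends (i) from the first false discovery to many. If a null column typically has $k_1$ exceedances of $c_1$ and a null row has $k_2$ exceedances of $c_2$, then a null matrix has at least $k_1k_2/4$ exceedances of $(c_1^2+c_2^2)^{1/2}-O(1)$.

By (iii), $\log Q_\alpha(\bS_\otimes)\ge(1-o(1))\log(Q_1Q_2)$ whenever $Q_1Q_2\to\infty$. On this scale separate calibration never overcorrects. It undercorrects badly already in the equicorrelated model, which Nandi and Sarkar (2018) use in their simulations.

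\begin{proposition}\label{prop3}
Let $p=q\to\infty$ and $\bS_1=\bS_2=(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^T$, with $\rho,\alpha\in(0,1)$ fixed. Then
\[
Q_\alpha(\bS_1)=p^{1-\rho+o(1)},\qquad Q_\alpha(\bS_\otimes)=Q_\alpha(\bS_1)^{2(1+\rho)+o(1)},
\]
and under the global null $P\{V(t^\star)\ge1\}\to1$.
\end{proposition}

Thus every exponent between 2 and 4 occurs. The one-way calibrations in Proposition \ref{prop3} are exact, so estimating them more accurately cannot repair the rule. The repair is to evaluate them at the final level, as in Section 2.2.

\subsection{Estimated Variances and Correlations}

We now use the statistics and estimators of Han, Sarkar and Zhang (2021). Put $\nu=n+m-2$. Replace $\sigma_{ij}$ by the pooled standard deviation $\widehat\sigma_{ij}$, and let $R(t)$ and $V(t)$ refer to the two-sided Student tests at level $t$. Let $\hS_1$ be the average of the $q$ pooled sample correlation matrices of the columns, and $\hS_2$ the corresponding average for the $p$ rows. Define $\widehat K_\alpha(t)$ by (\ref{K}) with these two correlation matrices.

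\begin{theorem}\label{thm3}
Fix $\alpha\in(0,1)$. Let $p$, $q$ and $t_0\in(0,1/2]$ vary with $\nu\to\infty$ so that $\log^5(pq\nu/t_0)=o(\nu)$. The following hold uniformly over the means and over $\mathbf U,\mathbf V$ with positive diagonals.
\begin{itemize}
\item[(i)] For nonrandom $t\in[t_0,1/2]$,
\[
P\big[\FDP(t)>\widehat K_\alpha(t)/\max\{R(t),1\}\big]\le\alpha+o(1).
\]
\item[(ii)] If a data-dependent $\widehat t\in[t_0,1/2]$ satisfies $\widehat t\,M_0(\hS_1,\widehat t\,)M_0(\hS_2,\widehat t\,)\le\alpha$, then $P\{V(\widehat t\,)\ge1\}\le\alpha+o(1)$.
\end{itemize}
\end{theorem}

Theorem \ref{thm3} gives an upper confidence bound for the FDP, whereas the noodle and sandwich methods of Han, Sarkar and Zhang (2021) give point estimates. It needs no eigenvalue gaps, no sparsity of the signals and no lower bound on $R(t)$. It also covers thresholds as small as Bonferroni's.

\section{Examples}

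The numbers below are evaluations of our bounds; no simulations or data are involved.

\medskip\noindent{\bf Model 1: strongly correlated neighbors.} For two standard normals with correlation $\rho$,
\begin{equation}\label{arc}
P(|g_1|\le c<|g_2|)\le\pi^{-1}\arccos(|\rho|)\,e^{-c^2/2}.
\end{equation}
Indeed, in polar coordinates the radius must exceed $c$ and the angle must lie in a set of length at most $2\arccos|\rho|$. Let $\ell_a=\sum_i\arccos|\bS_a(i,i+1)|$ and $\psi=e^{-c^2/2}/(\pi t)$. Summing (\ref{arc}) gives $M_0(\bS_a,t)\le1+\ell_a\psi$, the Gaussian form of the bound of Naiman (1986). Proposition \ref{prop2} yields its two-way version,
\[
\mathrm{FWER}\le t\,(1+\ell_1\psi)(1+\ell_2\psi).
\]
Take the EEG dimensions $p=64$ and $q=256$, and suppose that consecutive electrodes have correlation $0.95$ and consecutive time points $0.99$. At $c=4.3$ we have $t\approx1.708\times10^{-5}$ and $\psi\approx1.80$, and the two factors are about 37 and 66. The FWER is therefore at most $0.042$. Bonferroni's bound is $0.28$, and adding the one-way time bound over the 64 electrodes gives $0.072$.

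\medskip\noindent{\bf Model 2: equicorrelation.} Let both factors have constant correlation $\rho\in(1/2,1)$. Write $g_l=\sqrt\rho\,W+\sqrt{1-\rho}\,e_l$ with independent standard normals. For $0<\gamma\le1$, Jensen's inequality given $W$ and a Gaussian integral show that
\[
E\,N(\bS_1,t)^\gamma\le p^\gamma E\exp\Big\{-\frac{\gamma(c-\sqrt\rho|W|)_+^2}{2(1-\rho)}\Big\}\le3p^\gamma\exp\Big\{-\frac{\gamma c^2}{2(1-\rho+\gamma\rho)}\Big\}.
\]
The choice $\gamma=(1-\rho)/(\sqrt{2\rho}-\rho)$ then gives, as $t\to0$,
\[
K_\alpha(t)\le pq\,t^{\kappa+o(1)},\qquad\kappa=1+\frac{(\sqrt{2\rho}-1)^2}{1-\rho}.
\]
So an intermediate $\gamma$ improves on $pqt/\alpha$ by a power of $t$; for $\rho=0.9$, $\kappa\approx2.17$.

\medskip
Model 2 also shows a limitation. Conditioning on the factor common to all cells, as principal factor methods do, gives the better exponent $1/(1-\rho^2)$. More generally, if both correlation matrices are available and the full array can be simulated, its null distribution can be computed directly. The product rule is useful when the directions are calibrated separately, when only one-way bounds are available, or when the array is too large. Finally, for Student statistics with cellwise variance estimates our guarantee is asymptotic. We do not know whether (\ref{intro1}) holds for them exactly.

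\section{Appendix}

Write $E_cf=t^{-1}\int_{|x|>c}f(x)\phi(x)\,dx$. We use Chebyshev's association inequality: if $f_1,f_2$ are bounded monotone functions of $|x|$, then $E_c(f_1f_2)\le E_cf_1\,E_cf_2$ when they are monotone in opposite directions, and the reverse holds when they are monotone in the same direction. The bounds $x\le\phi(x)/\Phi(-x)\le x+1$ for $x\ge0$ give
\begin{equation}\label{tail}
c\le\sqrt{2\log(1/t)}\le c+1,\qquad 2\Phi(-c+\eta)\le te^{\eta(c+1)}\quad(0\le\eta\le c).
\end{equation}

\begin{lemma}\label{cross}
Given $G_{ij}$, column $j$ and row $i$ of $\bG$ are independent.
\end{lemma}

\begin{proof}
The residuals $G_{kj}-\bS_1(i,k)G_{ij}$ and $G_{il}-\bS_2(j,l)G_{ij}$ are jointly Gaussian and independent of $G_{ij}$. By (\ref{cov}) they are uncorrelated for every $k$ and $l$.
\end{proof}

For $\bg\sim\mathcal N(0,\bS)$, let $s_l$ be the rank of $|g_l|$ in decreasing order, with ties broken by the index. For a set $J$ of indices, let $N_J=\#\{k\in J:|g_k|>c\}$.

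\begin{lemma}\label{mono}
(a) If $l\notin J$ and $0<\theta\le1$, then $P(N_J=0\mid g_l=x)$ and $E(\theta^{N_J}\mid g_l=x)$ are nonincreasing functions of $|x|$.

(b) If $h$ is nonincreasing, then $E\{h(s_l)\mid g_l=x\}$ is a nondecreasing function of $|x|$.
\end{lemma}

Part (a) rests on the inequality of Anderson (1955). The monotonicity in (b), for the top rank, is familiar from the density of a Gaussian maximum; see Chernozhukov, Chetverikov and Kato (2015).

\begin{proof}
Given $g_l=x$, the vector $\bg$ has the law of $x\boldsymbol\rho+\mathbf z$, where $\boldsymbol\rho$ is column $l$ of $\bS$ and $\mathbf z$ is a centered Gaussian vector whose law does not depend on $x$. Symmetry of $\mathbf z$ shows that all the functions are even.

Anderson's inequality says that $P(x\boldsymbol\rho+\mathbf z\in C)$ is nonincreasing in $|x|$ for every symmetric convex set $C$. This applies to $\{N_J=0\}$. Expanding $\theta^{N_J}=\prod_{k\in J}\{\theta+(1-\theta)1(|g_k|\le c)\}$ gives a nonnegative combination of indicators of such sets, and (a) follows.

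For (b), fix $\mathbf z$ and let $x\ge0$. Since $|\rho_k|\le1$, each difference $x-|x\rho_k+z_k|$ is nondecreasing in $x$. Hence $s_l$ is nonincreasing in $x$.
\end{proof}

Fix $0\le\gamma\le1$, and put $f(v)=v^\gamma$ and $\delta(v)=f(v)-f(v-1)$. On the nonnegative integers $f$ is concave and multiplicative, with $f(0)=0$. The sequence $\delta(1),\delta(2),\dots$ is nonnegative and nonincreasing.

\begin{lemma}\label{count}
Let $\mathcal E$ be a set of cells. For $(i,j)\in\mathcal E$, let $r_{ij}=\#\{k\le i:(k,j)\in\mathcal E\}$. Within each row, number the cells of $\mathcal E$ by $s_{ij}=1,2,\dots$ in any order. Then
\[
f(|\mathcal E|)\le\sum_{(i,j)\in\mathcal E}\delta(r_{ij})\,\delta(s_{ij}).
\]
\end{lemma}

\begin{proof}
For a vector $\mathbf a$ of $q$ counts, with ordered entries $a_{(1)}\ge\dots\ge a_{(q)}$, put
\[
\Psi(\mathbf a)=\sum_{s=1}^q\delta(s)f(a_{(s)})=\max_\tau\sum_{j=1}^q\delta(\tau(j))f(a_j),
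\]
where $\tau$ ranges over permutations. Let $S_s=a_{(1)}+\dots+a_{(s)}$. Since $S_{s-1}\ge(s-1)a_{(s)}$, concavity gives
\[
f(S_s)-f(S_{s-1})\le f(sa_{(s)})-f((s-1)a_{(s)})=\delta(s)f(a_{(s)}).
\]
Summing over $s$ yields $f(\sum_ja_j)\le\Psi(\mathbf a)$.

Now let $\mathbf a$ and $\mathbf a'$ be the column counts of $\mathcal E$ in the first $i-1$ and the first $i$ rows. Let $\tau$ rank the entries of $\mathbf a'$ in decreasing order. List the columns $j$ with $(i,j)\in\mathcal E$ as $j_1,\dots,j_u$, in increasing order of $\tau$. These are the columns in which $\mathbf a'$ differs from $\mathbf a$, and there $a'_j=a_j+1=r_{ij}$. Since $\tau(j_s)\ge s$,
\[
\Psi(\mathbf a')-\Psi(\mathbf a)\le\sum_{s=1}^u\delta(\tau(j_s))\delta(r_{ij_s})\le\sum_{s=1}^u\delta(s)\delta(r_{ij_s})\le\sum_{j:(i,j)\in\mathcal E}\delta(s_{ij})\delta(r_{ij}).
\]
The last step is the rearrangement inequality, because $\delta(s)$ is nonincreasing and $\delta(r_{ij_s})$ is nondecreasing in $s$. Sum over $i$ and apply the first paragraph to the final column counts.
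\end{proof}

\noindent{\bf Proof of Theorem \ref{thm1}:}

Let $0\le\gamma\le1$. For $\bg\sim\mathcal N(0,\bS)$ put $r_l=1+N_{\{1,\dots,l-1\}}$ and
\[
A_{\bS}(x)=\sum_lE\{\delta(r_l)\mid g_l=x\},\qquad B_{\bS}(x)=\sum_lE\{\delta(s_l)\mid g_l=x\}.
\]
As $l$ runs over the indices with $|g_l|>c$, each of $r_l$ and $s_l$ runs through $1,\dots,N(\bS,t)$. The sums of $\delta$ telescope, and therefore
\begin{equation}\label{AB}
E_cA_{\bS}=E_cB_{\bS}=M_\gamma(\bS,t).
\end{equation}
By Lemma \ref{mono}(b), $B_{\bS}$ is nondecreasing in $|x|$. It does not depend on $c$, so (\ref{AB}) shows that $M_\gamma(\bS,t)$ is nonincreasing in $t$.

The function $A_{\bS}$ is nonincreasing in $|x|$. For $\gamma=1$ it is constant, and for $\gamma=0$ this is Lemma \ref{mono}(a). For $0<\gamma<1$ there is a constant $C_\gamma>0$ with
\begin{equation}\label{bern}
v^\gamma=C_\gamma\int_0^\infty(1-e^{-\lambda v})\lambda^{-1-\gamma}\,d\lambda .
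\end{equation}
Hence $\delta(1+v)=C_\gamma\int_0^\infty e^{-\lambda v}(1-e^{-\lambda})\lambda^{-1-\gamma}d\lambda$, and Lemma \ref{mono}(a) applies again.

Apply Lemma \ref{count} to $\mathcal E=\{(i,j):|G_{ij}|>c\}$, with $s_{ij}$ the rank of $|G_{ij}|$ in its row. Then $r_{ij}$ is a function of column $j$ and $s_{ij}$ is a function of row $i$. Condition each term on $G_{ij}$ and use Lemma \ref{cross}. Since every column is $\mathcal N(0,\bS_1)$ and every row is $\mathcal N(0,\bS_2)$, we obtain
\[
M_\gamma(\bS_\otimes,t)\le E_c(A_{\bS_1}B_{\bS_2})\le E_cA_{\bS_1}\,E_cB_{\bS_2}.
\]
With (\ref{AB}), this proves (\ref{sub}).

For (\ref{super}), continuity allows us to assume $1<\gamma<2$. Let $a_j$ and $b_i$ count the cells of $\mathcal E$ in column $j$ and in row $i$. Since $\sum_{(i,j)\in\mathcal E}a_jb_i\le|\mathcal E|^2$, Jensen's inequality gives
\[
\sum_{(i,j)\in\mathcal E}(a_jb_i)^{\gamma-1}\le|\mathcal E|^\gamma .
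\]
Put $D_{\bS}(x)=\sum_lE\{(1+N_{\{k:k\ne l\}})^{\gamma-1}\mid g_l=x\}$, so that $E_cD_{\bS}=M_\gamma(\bS,t)$. By (\ref{bern}) with exponent $\gamma-1$ and Lemma \ref{mono}(a), $D_{\bS}$ is nondecreasing in $|x|$. Lemma \ref{cross} now gives
\[
M_\gamma(\bS_\otimes,t)\ge E_c(D_{\bS_1}D_{\bS_2})\ge E_cD_{\bS_1}\,E_cD_{\bS_2},
\]
which is (\ref{super}). \qed

\medskip\noindent{\bf Proof of Proposition \ref{prop1}:}

We use the scaling of H\"usler and Reiss (1989). By Theorem \ref{thm1} and a subsequence argument, it suffices to prove
\[
M_0(\bS_\otimes,t)\ge M_0(\bS_1,t)M_0(\bS_2,t)-o(1)
\]
along any sequence on which $t\to0$ and all the quantities $c^2(1-|\bS_a(i,k)|)$ converge in $[0,\infty]$.

Suppose that the limit is zero for two distinct rows. By (\ref{arc}) and $e^{-c^2/2}=O(ct)$, deleting one of them changes both sides by $o(1)$. The same holds for columns. We may therefore assume that all off-diagonal limits are positive.

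Fix $(i,j)$ and condition on $G_{ij}=x$, for any sequence $x\in[c,c+1]$. After changing the signs of rows and columns, $u_k=\bS_1(i,k)$ and $v_l=\bS_2(j,l)$ are nonnegative. If $c^2(1-u_kv_l)\to\infty$, then
\[
P(|G_{kl}|\ge x\mid G_{ij}=x)\le2\Phi\Big(-x\sqrt{(1-u_kv_l)/2}\Big)\to0 .
\]
For each remaining cell, $1-u_k$ and $1-v_l$ are $O(c^{-2})$, and $G_{kl}>0$ with probability tending to one. Suppose that $k\ne i$ and $l\ne j$. The contrast $G_{kl}-G_{kj}-G_{il}+G_{ij}$ has conditional mean $(1-u_k)(1-v_l)x$ and conditional variance at most $4(1-u_k)(1-v_l)$. Hence
\[
c(G_{kl}-x)=c(G_{kj}-x)+c(G_{il}-x)+o_p(1).
\]
Both main terms on the right have nondegenerate normal limits. So the probability that both are negative while the left side is nonnegative tends to zero.

It follows that, apart from an event of vanishing probability, $(i,j)$ is the largest cell of the matrix whenever it is the largest in its row and in its column. By Lemma \ref{cross}, with $\gamma=0$,
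\[
B_{\bS_\otimes}(x)\ge B_{\bS_1}(x)B_{\bS_2}(x)-o(1)\quad\text{uniformly for }c\le|x|\le c+1 .
\]
These functions are bounded, and $\Phi(-c-1)/\Phi(-c)\to0$. Apply $E_c$, then Chebyshev's inequality for two nondecreasing functions, and then (\ref{AB}). \qed

\medskip\noindent{\bf Proof of Proposition \ref{prop2}:}

We have $V(t)\le N$, where $N=\#\{(i,j):|G_{ij}|>c\}$. The first claim is thus (\ref{sub}) with $\gamma=0$. If $u>K_\alpha(t)$, then (\ref{sub}) gives $EN^\gamma\le\alpha u^\gamma$ for some $\gamma\in(0,1]$, and so $P(N\ge u)\le\alpha$. Letting $u$ decrease to $K_\alpha(t)$ yields
\begin{equation}\label{NK}
P\{N>K_\alpha(t)\}\le\alpha ,
\end{equation}
which implies the second claim. \qed

\medskip
The next lemma replaces Slepian's inequality when correlations have both signs. Its proof borrows the Laplace transform method of Royen (2014) and the rotation argument of Maurey and Pisier (Pisier (1986)).

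\begin{lemma}\label{had}
Let $\bA,\bB$ be $d\times d$ correlation matrices, $\bg\sim\mathcal N(0,\bA)$ and $\boldsymbol\xi\sim\mathcal N(0,\bA\circ\bB)$. For all real $\beta_1,\dots,\beta_d$,
\[
E\max_i(\xi_i+\beta_i)\ge E\max_i(|g_i|+\beta_i)-\sqrt{2\pi}.
\]
\end{lemma}

\begin{proof}
Let $\bg'$ and $\boldsymbol\xi'$ be independent copies. Let $H_1$ and $H_2$ be the joint distribution functions of $((g_i^2+g_i'^2)/2)_i$ and $((\xi_i^2+\xi_i'^2)/2)_i$. The Laplace transforms of these two laws are $1/P_1$ and $1/P_2$, where
\[
P_1(\lambda)=\det(\mathbf I+\mathrm{diag}(\lambda)\bA)=\sum_J\det(\bA_J)\prod_{i\in J}\lambda_i ,
\]
$\bA_J$ is a principal submatrix, and $P_2$ is defined in the same way from $\bA\circ\bB$. The inequality of Oppenheim (1930) states that $\det(\bA\circ\bB)\ge\det(\bA)\prod_iB_{ii}$ for positive semidefinite matrices. Thus $e_J=\det((\bA\circ\bB)_J)-\det(\bA_J)\ge0$ for every $J$. For $\lambda\in(0,\infty)^d$,
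\[
\int_{[0,\infty)^d}e^{-\lambda^Ty}\{H_1(y)-H_2(y)\}\,dy=\frac{P_2-P_1}{P_1P_2\prod_i\lambda_i}=\sum_J\frac{e_J}{P_1P_2}\prod_{i\notin J}\frac1{\lambda_i}.
\]
Each summand is the Laplace transform of a nonnegative measure. That measure is $e_J$ times the convolution of the two laws with Lebesgue measure on $\{y\ge0:y_i=0\text{ for }i\in J\}$. By uniqueness of Laplace transforms and right continuity, $H_1\ge H_2$. A maximum of shifted radii is at most a given number on a lower orthant, so
\begin{equation}\label{rad}
E\max_i\Big(\sqrt{\xi_i^2+\xi_i'^2}+\beta_i\Big)\ge E\max_i\Big(\sqrt{g_i^2+g_i'^2}+\beta_i\Big)\ge E\max_i(|g_i|+\beta_i).
\end{equation}

Put $\boldsymbol\xi(\omega)=\boldsymbol\xi\cos\omega+\boldsymbol\xi'\sin\omega$ and $T(\omega)=\max_i\{\xi_i(\omega)+\beta_i\}$. The left side of (\ref{rad}) is $E\max_\omega T(\omega)$. The function $T$ is periodic and Lipschitz. Where it is differentiable, $T'(\omega)=\xi_{I(\omega)}(\omega+\pi/2)$, with $I(\omega)$ the first maximizing index. For fixed $\omega$ the latter variable is standard normal, because $\boldsymbol\xi(\omega+\pi/2)$ is independent of $\boldsymbol\xi(\omega)$. Hence
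\[
E\max_\omega T(\omega)-ET(0)\le\frac12E\int_0^{2\pi}|T'(\omega)|\,d\omega=\sqrt{2\pi}.\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm2}:}

(i) By symmetry assume $w(\bS_1)\le w(\bS_2)$. Let $(a,b)$ be the unit vector in the direction of $(w(\bS_1),w(\bS_2))$, so that $0<a\le1/\sqrt2$. Represent $\bG=a\bG'+b\bG''$ with independent copies $\bG',\bG''$.

In row $i$ of $\bG''$, let $j(i)$ be the first position of largest absolute value, $y_i$ that absolute value, and $\epsilon_i$ the sign of the entry. Then $Ey_i=w(\bS_2)$ for each $i$. With $\xi_i=\epsilon_iG'_{i,j(i)}$,
\[
\max_{i,j}|G_{ij}|\ge\max_i(a\xi_i+by_i).
\]
Given $\bG''$, we have $\boldsymbol\xi\sim\mathcal N(0,\bS_1\circ\bB)$, where $B_{ik}=\epsilon_i\epsilon_k\bS_2(j(i),j(k))$ is a correlation matrix. Take $\bg\sim\mathcal N(0,\bS_1)$ independent of $\bG''$. Lemma \ref{had}, applied conditionally with $\beta_i=by_i/a$, gives
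\[
w(\bS_\otimes)\ge E\max_i(a|g_i|+by_i)-a\sqrt{2\pi}\ge aw(\bS_1)+bw(\bS_2)-\sqrt\pi .
\]
In the last step we chose the index maximizing $|g_i|$, which is independent of $\bG''$. This proves (i).

(ii) An order statistic of $|g_1|,\dots,|g_d|$ is a 1-Lipschitz function of a standard normal vector. By Gaussian concentration, it deviates from its mean by $u$ or more, in a given direction, with probability at most $e^{-u^2/2}$. For $u=3$ this is less than $0.012$.

Form random sets $I$ of rows and $J$ of columns, keeping each row with probability $1/k_1$ and each column with probability $1/k_2$, independently of each other and of $\bG$. Write $w(I)$, $w(J)$ and $w(I\times J)$ for the values of $w$ at the corresponding correlation submatrices. With probability at least $1-e^{-1}$, the set $I$ contains one of the $k_1$ largest cells of the first column. Applying concentration to the $k_1$th largest cell and to the maximum over $I$ gives
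\[
P\{I\ne\emptyset,\ w(I)\ge w_{k_1}(\bS_1)-6\}\ge1-e^{-1}-0.024>0.6 .
\]
The same holds for $J$. Put $z=\{w_{k_1}(\bS_1)^2+w_{k_2}(\bS_2)^2\}^{1/2}$. By (i), $w(I\times J)\ge z-6\sqrt2-\sqrt\pi$ with probability at least $0.36$. The probability that $I\times J$ contains one of the $k-1$ largest cells of the matrix is at most $(k-1)/(k_1k_2)\le1/4$. Hence, with probability at least $0.36-0.25-0.024>0$,
\[
w_k(\bS_\otimes)+3\ge|G|_{(k)}\ge\max_{I\times J}|G_{ij}|\ge z-6\sqrt2-\sqrt\pi-3,
\]
where $|G|_{(k)}$ is the $k$th largest absolute entry. The outer terms are nonrandom, and $6+6\sqrt2+\sqrt\pi<17$.

(iii) The critical value for $t_\alpha(\bS)$ is the $(1-\alpha)$ quantile of $\max_l|g_l|$. By concentration it differs from $w(\bS)$ by at most a constant depending on $\alpha$. By (\ref{tail}), so does $\sqrt{2\log Q_\alpha(\bS)}$. The lower bound now follows from (i). The upper bound follows from the Chevet--Gordon inequality $w(\bS_\otimes)\le w(\bS_1)+w(\bS_2)$ (Gordon (1985)). \qed

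\medskip\noindent{\bf Proof of Proposition \ref{prop3}:}

Put $r=\rho/(1+\rho)<1/2$. With independent standard normals,
\[
G_{ij}=\rho W+\sqrt{1-\rho^2}\,T_{ij},\qquad T_{ij}=\sqrt r\,a_i+\sqrt r\,b_j+\sqrt{1-2r}\,e_{ij}.
\]
The array $T$ is a nonhierarchical random energy model of the type studied by Bolthausen and Kistler (2006). We find its maximum directly. The union bound gives $\max|T_{ij}|\le(2+o_p(1))\sqrt{\log p}$.

For the reverse bound, let $u=\lceil p^{1-2r}\rceil$. Keep the $u$ rows with the largest $a_i$ and the $u$ columns with the largest $b_j$. All these $a_i$ and $b_j$ are at least $(2-o_p(1))\sqrt{r\log p}$. The largest of the $u^2$ retained $e_{ij}$ is $(2+o_p(1))\sqrt{(1-2r)\log p}$. In that cell,
\[
T_{ij}\ge(2-o_p(1))\{r+r+(1-2r)\}\sqrt{\log p}.
\]
So $\max|G_{ij}|/\sqrt{\log p}\to2\sqrt{1-\rho^2}$ in probability. For a single column the corresponding limit is $\sqrt{2(1-\rho)}$. By (\ref{tail}), $Q_\alpha(\bS_\otimes)=p^{2(1-\rho^2)+o(1)}$ and $Q_\alpha(\bS_1)=p^{1-\rho+o(1)}$. The critical value for $t^\star$ is therefore $(2+o(1))\sqrt{(1-\rho)\log p}$. Since $1-\rho<1-\rho^2$, the maximum exceeds it with probability tending to one. \qed

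\medskip\noindent{\bf Proof of Theorem \ref{thm3}:}

Put $L=\log(pq\nu/t_0)$. After division by the true standard deviations, each pooled sample covariance of two cells is distributed as an average of $\nu$ independent products of two standard normals. By Bernstein's inequality and a union bound, there is an event $\Omega$ of probability at least $1-1/\nu$ on which all of them are within $\varepsilon=C\sqrt{L/\nu}$ of their means. Here $C$ is absolute and $\nu$ is large. On $\Omega$,
\[
\min_{i,j}\widehat\sigma_{ij}/\sigma_{ij}\ge1-\varepsilon,\qquad\|\hS_a-\bS_a\|_{\max}\le\Delta:=2\varepsilon\quad(a=1,2).
\]

We first show that $M_\gamma$ is stable under such errors. Let $\bS,\bS'$ be nonrandom correlation matrices of order $d\le pq$ with $\|\bS-\bS'\|_{\max}\le\Delta$. Let $\bg,\bg'$ be the corresponding normal vectors, and let $e_0,\dots,e_{2d}$ be further independent standard normals. Set
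\[
\mathbf y=(\bg,-\bg)+\sqrt\Delta\,(e_0,\dots,e_0),\qquad\mathbf y'=(\bg',-\bg')+\sqrt\Delta\,(e_1,\dots,e_{2d}).
\]
These vectors have the same marginals, and every covariance of $\mathbf y$ is at least the corresponding covariance of $\mathbf y'$. For Gaussian vectors this implies $Eh(\mathbf y)\le Eh(\mathbf y')$ for every bounded submodular $h$ (M\"uller and Scarsini (2000)).

Let $t\in[t_0,1/2]$, $0\le\gamma\le1$ and $\eta=\sqrt{2\Delta L}$. Then $2\eta<c$ for large $\nu$. Take $h(\mathbf y)=(\#\{l:y_l>c-\eta\})^\gamma$, which is submodular because $v^\gamma$ is concave. Using $P(\sqrt\Delta\,e_l>\eta)\le e^{-L}/2$, and $(u+v)^\gamma\le u^\gamma+v$ for counts, we obtain
\[
(1-e^{-L})\,tM_\gamma(\bS,t)\le Eh(\mathbf y)\le Eh(\mathbf y')\le\bar t\,M_\gamma(\bS',\bar t\,)+de^{-L},
\]
where $\bar t=2\Phi(-c+2\eta)$. Now $de^{-L}\le t/\nu$, and $1\le M_\gamma(\bS',\bar t\,)\le M_\gamma(\bS',t)$ by Theorem \ref{thm1}. Also $\eta(c+1)=O((L^5/\nu)^{1/4})\to0$, so $\bar t/t\to1$ by (\ref{tail}). Therefore $M_\gamma(\bS,t)\le(1+o(1))M_\gamma(\bS',t)$, uniformly in $t$, $\gamma$ and the matrices.

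Put $t'=2\Phi(-(1-\varepsilon)c)$. Then $t\le t'\le(1+o(1))t$ by (\ref{tail}). Hence there is a nonrandom $\zeta\downarrow0$ such that on $\Omega$, for all $t\in[t_0,1/2]$ and $\gamma\in[0,1]$,
\begin{equation}\label{plug}
t'M_\gamma(\bS_1,t')M_\gamma(\bS_2,t')\le(1+\zeta)\,t\,M_\gamma(\hS_1,t)M_\gamma(\hS_2,t).
\end{equation}
The Student critical value exceeds $c$. So on $\Omega$ we also have $V(t)\le N'(t)$, where $N'(t)=\#\{(i,j):|G_{ij}|>(1-\varepsilon)c\}$. Write $\alpha'=(1+\zeta)\alpha$.

For (i), inequality (\ref{plug}) gives $\widehat K_\alpha(t)\ge K_{\alpha'}(t')$ on $\Omega$. By (\ref{NK}), $P\{V(t)>\widehat K_\alpha(t)\}\le\alpha'+1/\nu$.

For (ii), inequalities (\ref{sub}) and (\ref{plug}) give $\widehat t\,'M_0(\bS_\otimes,\widehat t\,')\le\alpha'$ on $\Omega$. Thus $\widehat t\,'$ is at most the nonrandom level $t_{\alpha'}(\bS_\otimes)$ there. A false rejection on $\Omega$ then forces an exceedance of $\bG$ at that level, and so $P\{V(\widehat t\,)\ge1\}\le\alpha'+1/\nu$. \qed

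\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aldous, D. (1989). \emph{Probability Approximations via the Poisson Clumping Heuristic}. Springer.
\item Allen, G. I. and Tibshirani, R. (2012). Inference with transposable data: modelling the effects of row and column correlations. \emph{J. R. Stat. Soc. B} 74, 721--743.
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\item Asif, H. et al. (2021). GWAS significance thresholds for deep phenotyping studies can depend upon minor allele frequencies and sample size. \emph{Mol. Psychiatry}, doi:10.1038/s41380-020-0670-3.
\item Bolthausen, E. and Kistler, N. (2006). On a nonhierarchical version of the generalized random energy model. \emph{Ann. Appl. Probab.} 16, 1--14.
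\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.
\item Cheverud, J. M. (2001). A simple correction for multiple comparisons in interval mapping genome scans. \emph{Heredity} 87, 52--58.
\item Chevet, S. (1978). S\'eries de variables al\'eatoires gaussiennes \`a valeurs dans $E\widehat\otimes_\varepsilon F$. \emph{S\'eminaire sur la G\'eom\'etrie des Espaces de Banach}, Exp. 19.
\item Conneely, K. N. and Boehnke, M. (2007). So many correlated tests, so little time! \emph{Am. J. Hum. Genet.} 81, 1158--1168.
\item Dudbridge, F. and Gusnanto, A. (2008). Estimation of significance thresholds for genomewide association scans. \emph{Genet. Epidemiol.} 32, 227--234.
\item Fan, J. and Han, X. (2017). Estimation of the false discovery proportion with unknown dependence. \emph{J. R. Stat. Soc. B} 79, 1143--1164.
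\item Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 265--289.
\item Han, X., Sarkar, S. and Zhang, S. (2021). Large-scale multiple testing for matrix-valued data under double dependency. arXiv:2106.09632.
\item Hunter, D. (1976). An upper bound for the probability of a union. \emph{J. Appl. Probab.} 13, 597--603.
\item H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 283--286.
\item Ivanchenko, D. and Yamnenko, R. (2026). Dunnett's and Tukey's procedures under mixed model covariance structures: dimensional reduction of multivariate-$t$ integrals. arXiv:2610.26115.
\item Kuriki, S., Harushima, Y., Fujisawa, H. and Kurata, N. (2014). Approximate tail probabilities of the maximum of a chi-square field on multi-dimensional lattice points and their applications to detection of loci interactions. \emph{Ann. Inst. Statist. Math.} 66, 725--757.
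\item Lehmann, E. L. and Romano, J. P. (2005). Generalizations of the familywise error rate. \emph{Ann. Statist.} 33, 1138--1154.
\item Li, J. and Ji, L. (2005). Adjusting multiple testing in multilocus analyses using the eigenvalues of a correlation matrix. \emph{Heredity} 95, 221--227.
\item M\"uller, A. and Scarsini, M. (2000). Some remarks on the supermodular order. \emph{J. Multivariate Anal.} 73, 107--119.
\item Naiman, D. Q. (1986). Conservative confidence bands in curvilinear regression. \emph{Ann. Statist.} 14, 896--906.
\item Nandi, S. and Sarkar, S. K. (2018). Adapting BH to one- and two-way classified structures of hypotheses. arXiv:1812.06551.
\item Neeman, J. (2014). A multidimensional version of noise stability. \emph{Electron. Commun. Probab.} 19.
\item Oppenheim, A. (1930). Inequalities connected with definite Hermitian forms. \emph{J. London Math. Soc.} 5, 114--119.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.
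\item Piterbarg, V. I. (1996). \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society.
\item Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 139--145.
\item \v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Worsley, K. J. (1982). An improved Bonferroni inequality and applications. \emph{Biometrika} 69, 297--302.
\end{list}}

\end{document}
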